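# Optimal mesh repair for Jacobi weighted histopolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial histopolation on $N$ equal cells is unstable. We ask how stable it can be made by moving $k$ nodes, which costs at most $k$ new measurements. We consider Jacobi weights with $\alpha,\beta>-1/2$ and meshes whose distribution is analytic in the angular variable, with a density that meets the arcsine density only transversally and at interior points. Let $\mu_0$ be the total variation distance between the two distributions. For large $N$ and $\mu_0N\le k\le N$, we prove that the best attainable $L^2$ stability constant has exact order
$$\Big(\frac{N}{k-\mu_0N+\log^2N}\Big)^{1/4}.$$
Polynomial growth is attainable if and only if $k\ge\mu_0N-O(\log^2N)$. The same results hold if nodes are inserted instead of moved and least squares is used. The uniform mesh is covered, with $\mu_0=0.2105\ldots$

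## 1. Introduction

Histopolation recovers a polynomial from its averages over the cells of a mesh. For the Jacobi weight
$$\omega_{\alpha,\beta}(x)=(1-x)^\alpha(1+x)^\beta,\qquad x\in[-1,1],$$
Guessab, Nudo and Serra-Capizzano [1] proved unisolvence on every mesh and bounded the data in terms of the polynomial. The propagation of errors is governed by the reverse bound, which can be very poor.

In [2] the same authors determined the singular value distribution of the histopolation matrices. Its symbol vanishes on a set of relative measure $\mu_0$, which is positive for all the smooth meshes they consider except the cosine mesh. They observed exponential ill-conditioning numerically and left open how to handle this case. For nodal interpolation, the exponential rate is described by logarithmic potentials; see [3]. The usual remedies keep the data and lower the degree, as with mock-Chebyshev segments [4]. For equispaced point samples, some loss of this kind is unavoidable [5].

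The additivity of integrals offers another remedy. Merging two cells is free, and splitting a cell costs one measurement. Thus $k$ further measurements give the data on any mesh obtained by moving $k$ nodes, with no loss of degree. This suggests the following question.

> *How stable can a given mesh be made by moving $k$ of its nodes?*

We study it for $\alpha,\beta>-1/2$, in the norms of [1], on the admissible meshes of Definition 2.1. These include all the meshes tested in [1]. The threshold is $k=\mu_0N$, but this many moves do not give a bounded stability constant: the optimum there has order $N^{1/4}/\sqrt{\log N}$. To reach a large fixed constant $K$, it is necessary and sufficient to move a further fraction of order $K^{-4}$ of the nodes. Theorem 2.2 gives matching bounds for all $\mu_0N-N^{1/4}\le k\le N$. Below the threshold, they concern the logarithm of the constant.

The closest earlier results come from nonharmonic Fourier analysis. Landau's method [6] gives necessary densities for sampling. Seip [7], building on Avdonin [8], showed that sufficiently regular sequences of noncritical density can be thinned or completed to Riesz bases of exponentials. Quantitative Riesz bounds are studied in [9]. These results explain why $\mu_0$ should be the threshold. Our meshes, however, pass through the critical density, and the cost of stability is decided near the points where this happens. To our knowledge, neither the repair problem nor its exponent has been considered before.

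We borrow three further ideas. The use of generating functions and weighted Hilbert transforms goes back to Pavlov [10]; see also [11]. The passage from $L^2$ to $H^1$ stability of interpolation is familiar from spectral methods [12]. The discretization of measures at barycentres is taken from [13].

Section 2 formulates the problem and states the main theorem, and Section 3 collects the tools. Section 4 proves the lower bounds and constructs meshes that attain them. Section 5 treats examples, and Section 6 lists open problems.

## 2. Weighted Jacobi histopolation on repaired meshes

### 2.1. The stability constant

Fix $\alpha,\beta>-1/2$ and write $\omega=\omega_{\alpha,\beta}$. Let $\|\cdot\|$ be the norm of $L^2(-1,1)$, and set $\mathcal V_N=\omega\,\mathbb P_{N-1}$.

A *mesh* is a finite set $Y\subset[-1,1]$ containing $\pm1$. Let $Q_Y$ be the orthogonal projection onto the functions that are constant on each cell of $Y$. The values of $Q_Y(p\omega)$ are the weighted cell averages of $p$. We define
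$$\Lambda(Y)=\sup_{0\ne f\in\mathcal V_N}\frac{\|f\|}{\|Q_Yf\|}\in[1,\infty].$$
Real and complex scalars give the same value, and refining $Y$ cannot increase it.

Suppose that $Y$ has $N$ cells. Let $H_N$ be the histopolation matrix, $D_h$ the diagonal matrix of cell lengths, and $\widetilde G_N$ the Gram matrix of the polynomial basis for the weight $\omega^2$. It is shown in [1] that $H_N^\top D_hH_N\preceq\widetilde G_N$. The number $\Lambda(Y)$ is the best constant in the inverse inequality
$$\widetilde G_N\preceq\Lambda(Y)^2\,H_N^\top D_hH_N.$$
It is also the norm of the histopolation projector in $L^2(\omega^2dx)$. For meshes with more cells, it plays the same role for least squares.

### 2.2. The repair problem

Let $g:[0,1]\to[-1,1]$ be an increasing homeomorphism and let $X_N=\{g(i/N):0\le i\le N\}$. In the angular variable $\tau$, defined by $x=-\cos\pi\tau$, the nodes have the distribution function
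$$\Gamma(\tau)=g^{-1}(-\cos\pi\tau),\qquad 0\le\tau\le1.$$
The arcsine distribution corresponds to $\Gamma'\equiv1$.

**Definition 2.1.** The meshes $X_N$ are *admissible* if $\Gamma$ is real analytic on $[0,1]$ and all zeros of $\Gamma'-1$ in $[0,1]$ are simple and interior.

Since $\int_0^1\Gamma'=1$, there is at least one such zero. We denote the zeros by $\tau_1<\dots<\tau_r$ and put
$$\mu_0=\int_0^1(1-\Gamma')_+\,d\tau=\int_0^1(\Gamma'-1)_+\,d\tau .$$
After the substitution $y=\Gamma(\tau)$, this is the constant of [2, Corollary 2.2]. The best constants obtainable by moving, respectively inserting, $k$ nodes are
$$\Lambda_N(k)=\inf\{\Lambda(Y):\ \#Y=N+1,\ \#(Y\setminus X_N)\le k\},$$
$$\Lambda_N^+(k)=\inf\{\Lambda(Y):\ Y\supset X_N,\ \#(Y\setminus X_N)\le k\}.$$
Both are nonincreasing in $k$. Passing from $Y$ to $Y\cup X_N$ shows that $\Lambda_N^+(k)\le\Lambda_N(k)$.

From now on, $X_N$ is admissible and $N\ge N_0(\alpha,\beta,g)$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\beta,g$.

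**Theorem 2.2.** *Let $\alpha,\beta>-1/2$, let $X_N$ be admissible, and let $N$ be sufficiently large.*

1. *If $\mu_0N\le k\le N$, then*
$$\Lambda_N(k)\asymp\Lambda_N^+(k)\asymp\Big(\frac{N}{k-\mu_0N+\log^2N}\Big)^{1/4}.$$
2. *If $\mu_0N-N^{1/4}\le k\le\mu_0N$, then*
$$\log\Lambda_N(k)\asymp\log\Lambda_N^+(k)\asymp\log N+\frac{\mu_0N-k}{\log N}.$$
3. *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\Lambda_N^+(k)\ge e^{c_\varepsilon N}$ whenever $k\le(\mu_0-\varepsilon)N$ and $N\ge N_0(\varepsilon)$.*

By part 2 and monotonicity, either optimal constant is polynomially bounded along a sequence $k_N$ exactly when $k_N\ge\mu_0N-O(\log^2N)$.

## 3. Notation and basic tools

### 3.1. Concentration and node counting

Let $I\subset[0,1]$ be an interval. On the trigonometric polynomials $T(\tau)=\sum_{|j|<N}c_je^{\mathrm i\pi j\tau}$, consider the form $\int_I|T|^2$ relative to $\int_{-1}^1|T|^2$. Its eigenvalues $\lambda_1(I)\ge\dots\ge\lambda_{2N-1}(I)$ are those of the prolate matrix of order $n=2N-1$ and half-bandwidth $W=|I|/4$.

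By [14, Theorem 1], for $0<\varepsilon<1/2$ this matrix is the sum of an orthogonal projection of rank $2nW+O(1)$, a matrix of rank at most $(4\pi^{-2}\log(8n)+6)\log(15/\varepsilon)$, and a matrix of norm at most $\varepsilon$. Weyl's inequality gives, uniformly in $I$,
$$1-\lambda_j(I)\le\varepsilon\qquad\text{for } j\le N|I|-C\log N\log(1/\varepsilon).\tag{3.1}$$
For fixed $I$ and $\delta>0$, Slepian's estimate ([15]; see [14, Lemma 1]) gives, for large $N$,
$$1-\lambda_j(I)\le e^{-c(I,\delta)N}\qquad\text{for } j\le(1-\delta)N|I|.\tag{3.2}$$

Let $n_Y(I)$ be the number of nodes of $Y$ whose angular coordinate lies in the interior of $I$. The next lemma is a version of Landau's argument.

**Lemma 3.1.** *For every mesh $Y$ with $n_Y(I)\le N$,*
$$\Lambda(Y)\ge N^{-C}\big(1-\lambda_{n_Y(I)+2}(I)\big)^{-c}.\tag{3.3}$$
*Consequently, every mesh with $\Lambda(Y)<\infty$ satisfies*
$$n_Y(I)\ge N|I|-C\log N\,\log\big(N\Lambda(Y)\big).\tag{3.4}$$

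*Proof.* We may add the endpoints of $I$ to $Y$, so that $I$ consists of $d=n_Y(I)+1$ cells. Put $\varepsilon=1-\lambda_{d+1}(I)$. We may assume $\varepsilon\le1/10$.

In the span of the first $d+1$ eigenfunctions, choose $T$ with $\int_{-1}^1|T|^2=1$ such that the polynomial
$$p(-\cos\pi\tau)=T(\tau)+T(-\tau)$$
has zero weighted average on these $d$ cells. Since $\int_{[-1,1]\setminus I}|T|^2\le\varepsilon$, we have
$$\int_I|p|^2d\tau\ge\tfrac14,\qquad\int_{[0,1]\setminus I}|p|^2d\tau\le2\varepsilon,\qquad\|p\|_\infty\le2\sqrt N .$$

Write $\omega^2dx=w(\tau)d\tau$, where $w\asymp\tau^{4\beta+1}(1-\tau)^{4\alpha+1}$. Discarding two end intervals of length $1/(64N)$ gives $\|p\omega\|\ge N^{-C}$. Moreover, $w\in L^s$ for some $s>1$, so Hölder's inequality yields
$$\|Q_Y(p\omega)\|^2\le\int_{[0,1]\setminus I}|p|^2w\,d\tau\lesssim N\varepsilon^{1-1/s}.$$
This proves (3.3). If (3.4) failed for a large $C$, then (3.1), applied with a large negative power of $N\Lambda(Y)$ as $\varepsilon$, would contradict (3.3). ∎

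### 3.2. Weighted primitives

Set
$$\mathcal S_N=\omega_{\alpha+1,\beta+1}\mathbb P_{N-2}\subset H_0^1(-1,1),\qquad\|F\|_*^2=\int_{-1}^1\frac{|F|^2}{1-x^2}\,dx.$$
By a dimension count, differentiation maps $\mathcal S_N$ onto the subspace of $\mathcal V_N$ of functions with zero integral. Let $\Pi$ be the orthogonal projection onto $\mathcal S_N$ for $\|\cdot\|_*$.

**Lemma 3.2.** *For $F\in H_0^1(-1,1)$ and $G\in\mathcal S_N$,*
$$\|(\Pi F)'\|\lesssim\|F'\|,\qquad\|F-\Pi F\|_*\lesssim N^{-1}\|F'\|,\qquad\|G'\|\lesssim N\|G\|_*.$$

*Proof.* The functions $F_n=\omega_{\alpha+1,\beta+1}P_n^{(2\alpha+1,2\beta+1)}$ form a complete orthogonal system for $\|\cdot\|_*$. By [16, (4.24.1)],
$$-F_n''+VF_n=\frac{n(n+2\alpha+2\beta+3)+2(\alpha+1)(\beta+1)}{1-x^2}F_n,$$
where
$$V=\frac{\alpha(\alpha+1)}{(1-x)^2}+\frac{\beta(\beta+1)}{(1+x)^2}.$$
Both numerators in $V$ exceed $-1/4$. Hence, by Hardy's inequality, for a large constant $C$ the form
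$$\mathcal E(F)=\int\big(|F'|^2+V|F|^2\big)\,dx+C\|F\|_*^2$$
is equivalent to $\|F'\|^2$ on $H_0^1$.

The differential equation gives $\mathcal E(F,F_n)=e_n\langle F,F_n\rangle_*$ with $e_n\asymp(n+1)^2$, first for $F\in C_c^\infty$ and then by density. Thus the $F_n$ are also $\mathcal E$-orthogonal, which gives the third estimate. If $c_n$ are the coefficients of $F$ in the $*$-normalized system, Bessel's inequality gives $\sum e_n|c_n|^2\le\mathcal E(F)$. The first two estimates follow. ∎

### 3.3. Potentials and a stability criterion

For the upper bounds we rescale the angle by setting
$$M=N+\alpha+\beta+\tfrac12,\qquad x(t)=-\cos(\pi t/M),\qquad0\le t\le M.$$
A mesh with $N$ cells has nodes $y_j=x(t_j)$, where $0=t_0<\dots<t_N=M$. We call it *separated* if $t_j-t_{j-1}\ge\delta$ for all $j$, with $\delta>0$ fixed. In this subsection, constants may also depend on $\delta$ and on the constants in the hypotheses.

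We associate with $Y$ the measure of mass $M$ given by
$$\rho_Y=(\beta+\tfrac34)\delta_0+\sum_{j=1}^{N-1}\delta_{t_j}+(\alpha+\tfrac34)\delta_M .$$
For a signed measure or density $\rho$ on $[0,M]$, define
$$U\rho(t)=\int\mathcal L(t,s)\,d\rho(s),\qquad\mathcal L(t,s)=\log|2x(t+\mathrm i)-2x(s)|.$$
The potential of Lebesgue measure is constant. From
$$x(z)-x(s)=2\sin\frac{\pi(z-s)}{2M}\,\sin\frac{\pi(z+s)}{2M}\tag{3.5}$$
we obtain $|\mathcal L|\lesssim\log N$ and $\int_0^M|\mathcal L(t,s)|\,ds\lesssim M$. Also, $\partial_s\mathcal L=-\operatorname{Re}\mathcal C$, where
$$\mathcal C(t,s)=\frac{x'(s)}{x(t+\mathrm i)-x(s)}=\frac{\pi}{2M}\Big(\cot\frac{\pi(t+\mathrm i-s)}{2M}-\cot\frac{\pi(t+\mathrm i+s)}{2M}\Big).$$
On $[0,M]^2$ this kernel satisfies
$$|\mathcal C|\lesssim(1+|t-s|)^{-1},\qquad|\nabla\mathcal C|\lesssim(1+|t-s|)^{-2}.\tag{3.6}$$

The expansion $\cot z=-\mathrm i(1+2\sum_{n\ge1}e^{2\mathrm inz})$, valid for $\operatorname{Im}z>0$, shows that $\mathcal C$ defines a uniformly bounded operator on $L^2(0,M)$. For a positive function $E$, define $T_E:\mathbb C^{N-1}\to L^2(0,M)$ by
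$$(T_Ew)(t)=E(t)\sum_{j=1}^{N-1}\mathcal C(t,t_j)\frac{w_j}{E(t_j)}.$$
On a separated mesh we have $\|T_1\|\lesssim1$. Indeed, spread each point mass over an interval of length $\delta$, and bound the error by (3.6) and Schur's test.

**Proposition 3.3.** *If $Y$ is separated and $\log E=U\rho_Y+\mathrm{const}+O(1)$ on $[0,M]$, then $\Lambda(Y)\lesssim1+\|T_E\|$.*

*Proof.* Let $G=\omega_{\alpha+1,\beta+1}q\in\mathcal S_N$. With $x=x(t)$, put
$$\Phi(t)=\omega_{\alpha+3/4,\beta+3/4}(x)\,q(x),\qquad\Omega(t)=\omega_{\alpha+3/4,\beta+3/4}(x)\prod_{j=1}^{N-1}(x-y_j).$$
Their moduli are defined for complex $t$, and $|\Omega(t+\mathrm i)|=2^{-M}e^{U\rho_Y(t)}$. Lagrange's formula gives
$$|\Phi(t+\mathrm i)|=|\Omega(t+\mathrm i)|\,\Big|\sum_j\mathcal C(t,t_j)\frac{\Phi(t_j)}{\Omega'(t_j)}\Big|.$$
By (3.5), separation, and the identity $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$,
$$\frac{|\Omega(t_j+\mathrm i)|}{|\Omega'(t_j)|}\lesssim\prod_{n\ge1}(1+Cn^{-2})^C\lesssim1.$$

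The function $|\Phi|^2$ is subharmonic, $2M$-periodic, even, and invariant under conjugation. Its horizontal means are therefore convex and even in the height. It follows that
$$\int_0^M|\Phi(t)|^2dt\le\int_0^M|\Phi(t+\mathrm i)|^2dt\lesssim\|T_E\|^2\sum_j|\Phi(t_j)|^2 .$$
In the variable $x$ this reads
$$\|G\|_*\lesssim\|T_E\|\,|G|_Y,\qquad\text{where }\ |G|_Y^2=\frac1N\sum_{j=1}^{N-1}\frac{|G(y_j)|^2}{\sqrt{1-y_j^2}}.\tag{3.7}$$

The interior nodes lie in disjoint intervals $B_j$ of length $\asymp N^{-1}(1-y_j^2)^{1/2}$, on which $1-x^2\asymp1-y_j^2$. For $F\in H^1_0$ we have
$$|F(y_j)|^2\le\frac2{|B_j|}\int_{B_j}|F|^2+2|B_j|\int_{B_j}|F'|^2,$$
and hence
$$|F|_Y\lesssim\|F\|_*+N^{-1}\|F'\|.\tag{3.8}$$

Now let $f\in\mathcal V_N$. Since $|\int f|\le\sqrt2\,\|Q_Yf\|$, we may subtract a multiple of $\omega$ and assume that $f=F'$ with $F\in\mathcal S_N$. Let $F_Y$ be the piecewise linear interpolant of $F$ on $Y$, so that $F_Y'=Q_Yf$.

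The function $G=F-\Pi F_Y\in\mathcal S_N$ agrees with $F_Y-\Pi F_Y$ at the nodes. By (3.8) and Lemma 3.2, $|G|_Y\lesssim N^{-1}\|Q_Yf\|$. Then (3.7) and Lemma 3.2 give
$$\|f\|\le\|G'\|+\|(\Pi F_Y)'\|\lesssim(\|T_E\|+1)\|Q_Yf\|.\qquad∎$$

The general bound for singular integrals is linear in the $A_2$ characteristic of $E^2$, which would lose a factor of two in our exponent. We use the following estimate instead.

**Lemma 3.4.** *Let $Y$ be separated and $K\ge1$. Partition $[0,M]$ into intervals, called blocks, such that adjacent blocks have comparable lengths. Call two blocks near if they are equal or adjacent. Assume that*

- (a) *$\int_JE^2\lesssim K|J|$ and $\sum_{t_j\in J}E(t_j)^{-2}\lesssim K|J|$ for every block $J$;*
- (b) *$\|\mathbf 1_JT_E\mathbf 1_{J'}\|\lesssim K$ whenever $J$ and $J'$ are near.*

*Then $\|T_E\|\lesssim K$.*

*Proof.* By (b), the near pairs contribute $O(K)$. To treat the other pairs, fix $w\in\mathbb C^{N-1}$ and $h\in L^2(0,M)$. Let $w_0$ and $h_0$ be the step functions whose values on $J$ are
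$$\frac1{|J|}\sum_{t_j\in J}\frac{w_j}{E(t_j)}\qquad\text{and}\qquad\frac1{|J|}\int_JEh.$$
Define $w_*,h_*$ in the same way from $|w_j|$ and $|h|$. By (a) and the Cauchy–Schwarz inequality,
$$\|w_*\|_2\lesssim\sqrt K\|w\|_2,\qquad\|h_*\|_2\lesssim\sqrt K\|h\|_2.$$

If $J,J'$ are not near, then $\operatorname{dist}(J,J')\gtrsim|J|+|J'|$. By (3.6), these pairs contribute to $\int h\,T_Ew$ the amount
$$\iint_{\rm far}\mathcal C(t,s)h_0(t)w_0(s)\,ds\,dt+O\Big(\iint_{\rm far}\frac{|J_t|+|J_s|}{|t-s|^2}h_*(t)w_*(s)\,ds\,dt\Big),$$
where $J_t$ is the block containing $t$.

The first term is $O(\|h_*\|_2\|w_*\|_2)$, because $\mathcal C$ and its block tridiagonal part are bounded on $L^2$. The second is at most a constant times $\int(h_*\mathcal Mw_*+w_*\mathcal Mh_*)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. It therefore obeys the same bound. ∎

## 4. Optimal repair and stability

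### 4.1. Lower bounds

After a reflection if necessary, assume that $\Gamma'<1$ immediately to the right of $\tau_1$. Close to $\tau_1$, node counting requires very few new nodes. The next lemma shows that a definite proportion of the cells there must nevertheless be split.

**Lemma 4.1.** *There are constants $A,\eta_0,c_1>0$ with the following property. Suppose that $Y\supset X_N$, $\Lambda(Y)\le N$, and $AN^{-1/2}\log N\le\eta\le\eta_0$. Then at least $c_1N\eta/\Lambda(Y)^2$ nodes of $Y\setminus X_N$ have angular coordinate in $(\tau_1,\tau_1+3\eta)$.*

*Proof.* Fix a real function $\chi\ne0$, supported in $[1,2]$, with Gevrey bounds $|\chi^{(j)}|\le C^{j+1}(j!)^2$. Such bounds are preserved by differentiation, and by multiplication and composition with uniformly analytic functions. For compactly supported functions, they imply that the Fourier transform is $O(e^{-c\sqrt{|\xi|}})$; see [17, §8.4].

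Write $\tau=\tau_1+\eta s$ and define
$$F_0(-\cos\pi\tau)=\chi(s)\sin\big(\pi N\Gamma(\tau)\big),\qquad f_0=F_0'.$$
Then $F_0$ vanishes on $X_N$. Since $N\eta\to\infty$, we have $|f_0|\lesssim N$ and $\|f_0\|^2\asymp N^2\eta$.

We first approximate $f_0$ from $\mathcal V_N$. We can write
$$f_0/\omega=N\sum_\pm A_\pm(s)e^{\pm\mathrm i\pi N\Gamma(\tau)},$$
where $A_\pm$ are supported in $[1,2]$ and satisfy uniform Gevrey bounds. Its $n$th cosine coefficient in $\tau$ is $N\eta$ times a sum of integrals in $s$, with amplitudes $A_\pm$ and phases $\pm\pi(n\tau\pm N\Gamma(\tau))$.

On the complex $\frac12$-neighbourhood of $[1,2]$,
$$1-\Gamma'(\tau)=\eta\big(|\Gamma''(\tau_1)|s+O(\eta)\big).$$
Thus, for $n\ge N$, the derivative $\pi\eta(n\pm N\Gamma')$ has real part and modulus comparable to a single number
$$\xi\gtrsim\eta(n-N)+N\eta^2$$
throughout this neighbourhood. Up to an additive constant, the phase divided by $\xi$ is therefore a uniformly analytic change of variable with uniformly analytic inverse. Each integral is consequently $O(e^{-c\sqrt\xi})$.

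Summing over $n\ge N$ bounds the tail of the cosine series by $CNe^{-c\eta\sqrt N}$. For large $A$, truncation gives $f\in\mathcal V_N$ with $\|f-f_0\|\le N^{-1}$. Hence
$$\|f_0\|\le\Lambda(Y)\|Q_Yf_0\|+2,\qquad\text{so that}\qquad\|Q_Yf_0\|^2\gtrsim\frac{N^2\eta}{\Lambda(Y)^2}.$$

The function $Q_Yf_0$ vanishes on each unsplit cell of $X_N$. A split cell that meets the support of $f_0$ lies in $(\tau_1,\tau_1+3\eta)$ and has length $O(1/N)$. Its contribution to $\|Q_Yf_0\|^2$ is at most the integral of $|f_0|^2$ over it, which is $O(N)$. The claim follows. ∎

**Theorem 4.2.** *Let $Y\supset X_N$, $k=\#(Y\setminus X_N)$ and $\Lambda=\Lambda(Y)<\infty$. Then*
$$k\ge\mu_0N-C\log N\log(N\Lambda).\tag{4.1}$$
*If $\Lambda\le N$, then also*
$$k\ge\mu_0N+cN\Lambda^{-4}-C\log^2N.\tag{4.2}$$

*Proof.* An interval $I$ contains at most $N\int_I\Gamma'+1$ nodes of $X_N$. By (3.4), the number of new nodes in its interior is at least
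$$N\int_I(1-\Gamma')\,d\tau-C\log N\log(N\Lambda).$$
Summing over the components of $\{\Gamma'<1\}$ gives (4.1).

For (4.2), take $\eta=\varepsilon\Lambda^{-2}$ with a small fixed $\varepsilon$. If $\eta<AN^{-1/2}\log N$, then $N\Lambda^{-4}\lesssim\log^2N$, and (4.1) suffices.

Otherwise, remove $(\tau_1,\tau_1+3\eta)$ from its component before summing. This loses at most $C_1N\eta^2$ in the count. By Lemma 4.1, the removed interval contains at least $c_1N\eta\Lambda^{-2}$ new nodes. For $\varepsilon\le c_1/(2C_1)$, the net gain is at least $\frac12c_1\varepsilon N\Lambda^{-4}$. ∎

### 4.2. Construction of the repaired mesh

Let $K_0\le K\le\exp(N^{1/4})$, where $K_0$ is a large constant. All estimates below are uniform in $K$. In the variable $t$, every cell of $X_N$ has mass one for the density
$$m(t)=\frac NM\,\Gamma'(t/M).$$
Put $\mathcal U=\{t:\Gamma'(t/M)<1\}$.

We shall add nodes in $\mathcal U$ and remove nodes elsewhere. Each addition creates a dip in $U\rho_Y$, and each removal creates a peak. To compensate, we first raise the potential on $\mathcal U$ and lower it on the complement.

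**The correction.** Let $z_l=-\cos\pi\tau_l$. For $x=x(t)$ near $z_l$,
$$1-m(t)=a_l(x-z_l)+O\big((x-z_l)^2+N^{-1}\big),$$
where the constants $a_l\ne0$ alternate in sign. Define $b_l>0$ by
$$M|a_l|\int_{z_l-b_l}^{z_l+b_l}\sqrt{\frac{b_l^2-(x-z_l)^2}{1-x^2}}\,dx=\log K.$$
Then $b_l\asymp b:=\sqrt{(\log K)/N}\le N^{-3/8}$. Let $\mathcal T_l=\{t:|x(t)-z_l|\le b_l\}$, and let $u$ satisfy
$$u'(t)=\pi\sum_la_l\sqrt{\big(b_l^2-(x(t)-z_l)^2\big)_+}.\tag{4.3}$$
Across $\mathcal T_l$, the function $u$ changes monotonically by $\operatorname{sgn}(a_l)\log K$. We normalize it so that, outside the intervals $\mathcal T_l$, it equals $\frac12\log K$ on $\mathcal U$ and $-\frac12\log K$ elsewhere. Finally, set
$$S_l(\zeta)=\zeta-z_l-\sqrt{(\zeta-z_l)^2-b_l^2},\qquad\gamma(t)=-\sum_la_l\operatorname{Re}S_l(x(t)),$$
with the branch for which $S_l(\infty)=0$.

**Lemma 4.3.** *We have*
$$\int_0^M\gamma=0,\qquad U\gamma=u+\mathrm{const}+O(1),\qquad\int_{\mathcal U}\gamma\le-c\log K\log N.$$

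*Proof.* By the Plemelj formulas, $S_l(\zeta)/\sqrt{\zeta^2-1}$ is the Cauchy transform of the density $\operatorname{Re}S_l(x)/(\pi\sqrt{1-x^2})$ on $[-1,1]$. The transform is $O(\zeta^{-2})$ at infinity, so this density has mass zero. The real part of the transform on the cut is
$$-\sqrt{\big(b_l^2-(x-z_l)^2\big)_+}\Big/\sqrt{1-x^2}.$$
Since $dt=M\,dx/(\pi\sqrt{1-x^2})$, we obtain $\int\gamma=0$ and
$$\int\log|x(t)-x(s)|\,\gamma(s)\,ds=u(t)+\mathrm{const}.$$
The function $U\gamma$ is the Poisson extension, at height one, of this even periodic function. As $|u'|\lesssim b$, the two differ by $O(b\log N)=O(1)$.

Next, $\operatorname{Re}S_l(x)$ has the sign of $x-z_l$. Its modulus is $\asymp b^2/|x-z_l|$ when $|x-z_l|\ge b_l$. In a fixed neighbourhood of $z_l$, the set $\mathcal U$ is the side on which $a_l(x-z_l)>0$. There the $l$th term of $\gamma$ contributes at most $-cMb^2\log(1/b)$ to $\int_{\mathcal U}\gamma$. Elsewhere it contributes $O(Mb^2)$. Since $Mb^2\asymp\log K$ and $\log(1/b)\asymp\log N$, the last assertion follows. ∎

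Near $z_l$ we now have
$$1+\gamma-m=a_l\operatorname{sgn}(x-z_l)\sqrt{\big((x-z_l)^2-b_l^2\big)_+}+O\big((x-z_l)^2+b^2\big).\tag{4.4}$$
Thus the corrected density $1+\gamma$ almost coincides with $m$ on $\mathcal T_l$.

**The zones.** Fix a small $\varepsilon_0>0$. Cut $[0,M]$ at nodes of $X_N$ into zones of three types.

- A *central zone* is $\mathcal T_l$, enlarged on each side by a length between 1 and 3.
- On each side of a central zone, an *inner zone* extends to distance $\varepsilon_0M+O(1)$ from $M\tau_l$.
- The remaining $r+1$ intervals are the *outer zones*.

We have $1/2\le m\le2$ on the central and inner zones, and $|1-m|\ge c_0>0$ on the outer zones. All cut points will belong to $Y$. Give each zone an *end charge* at each of its endpoints: $1/2$ at a cut point, $\beta+3/4$ at $0$, and $\alpha+3/4$ at $M$.

Define $\nu=m$ on the central zones and $\nu=1+\gamma+\theta_Z/M$ on every other zone $Z$. Choose the constants $\theta_Z=O(1)$ so that $\int_0^M\nu=M$ and
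$$n_Z:=\int_Z\nu-(\text{end charges of }Z)\in\mathbb Z\qquad\text{for every zone }Z.$$

This choice is possible. On a central zone $n_Z$ is already an integer, and (4.4) gives
$$\int_Z|1+\gamma-m|\lesssim Mb^3+\sqrt{b/M}\lesssim N^{-1/8}.$$
Round $n_Z$ on all noncentral zones but one, and determine the last constant from the total mass. The last $n_Z$ is then an integer, because $M-\alpha-\beta-\frac32=N-1$.

Put $\sigma=\nu-m$. Lemma 4.3 and the bounds on $\mathcal L$ give
$$U\nu=u+\mathrm{const}+O(1),\qquad\int_{\mathcal U}\sigma\le\mu_0N-c\log K\log N.\tag{4.5}$$

**The blocks.** In an inner zone, let $v\ge1$ denote the distance from $\mathcal T_l$, and put $D=Mb$. The main term of (4.4) has size $\sqrt{v(v+D)}/M$. Relative to it, the error term and $\theta_Z/M$ together are
$$O\big(v/M+D^{3/2}/M\big)+o(1)=O(\varepsilon_0)+o(1).$$
Hence, for small $\varepsilon_0$, the function $\sigma$ has the sign of $1-\Gamma'$ there, and
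$$|\sigma|\asymp\sqrt{v(v+D)}/M.$$

The integral of $\sigma$ over the zone is an integer. Divide the zone into blocks $J_1,J_2,\dots$, numbered away from $\mathcal T_l$, with $\int_{J_j}|\sigma|=1$. Let $v_j$ be the value of $v$ at the far end of $J_j$. Integration gives
$$v_j^{3/2}(v_j+D)^{1/2}\asymp jM,\qquad|J_j|\asymp\frac{v_j}{j}\asymp\frac{M}{\sqrt{v_j(v_j+D)}},\qquad|\sigma|\lesssim\frac1{|J_j|}\ \text{ on }J_j.\tag{4.6}$$
These constants do not depend on $\varepsilon_0$. In particular, $|J_j|\gtrsim1/\varepsilon_0$, the last block has length $\asymp1/\varepsilon_0$, and
$$|J_{j'}|\asymp|J_j|\qquad\text{for }j/2\le j'\le2j.\tag{4.7}$$

Since $v_1\lesssim\sqrt M\lesssim D$, each central zone can be divided into blocks of length $\asymp v_1$. Divide each outer zone into blocks $J$ for which
$$n_J:=\int_J\nu-(\text{end charges in }J)$$
is an integer in $[R,2R]$, where $R$ is a large constant. Since $\nu=1+o(1)$ there, $|J|=n_J+O(1)$. Adjacent blocks now have comparable lengths throughout $[0,M]$. A node on the common boundary of two blocks of the same zone is assigned to one of them.

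**The nodes.** For each block $J$ we define the nodes of $Y$ in $J$, together with a signed measure $\rho_J$ on $J$ of mass zero and bounded total variation. Its first moment $d_J=\int s\,d\rho_J(s)$ will be bounded, and we shall be free to require either $d_J\ge0$ or $d_J\le0$.

*Central blocks.* Keep $X_N$ unchanged and put $\rho_J=0$.

*Outer blocks.* If $m\le1-c_0$, keep the old nodes and add new ones until there are $n_J$ in all, not counting the endpoints of the zone. At least $c_0R/2$ new nodes are needed. Place them all in the first quarter or all in the last quarter of $J$, separated from each other, from the old nodes and from $\partial J$. If $m\ge1+c_0$, keep only the first $n_J$ or only the last $n_J$ old nodes.

Let $\rho_J$ consist of the unit masses at these nodes and the end charges in $J$, minus $\nu\mathbf 1_Jdt$. On $J$, the counting function of $X_N$ is linear up to $O(1)$. Taking moments about the midpoint of $J$, we find that the two choices give
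$$d_J\le-cR^2+O(R)\qquad\text{and}\qquad d_J\ge cR^2-O(R),$$
respectively. Both signs are therefore available when $R$ is large.

*Inner blocks.* Put
$$\ell=\ell_J=\lceil|J|/K^2\rceil .$$
If $\sigma>0$, take an interval $I\subset J$ consisting of $\ell$ old cells, and redivide it into $\ell+1$ cells of equal $m$-mass. If $\sigma<0$, take $\ell+1$ old cells and redivide them into $\ell$. Keep all other nodes.

Let $\vartheta_I$ be the probability measure on $I$ proportional to $m\,dt$, and set
$$\rho_J=\pm\vartheta_I-\sigma\mathbf 1_Jdt.$$
Here and below, $\pm$ denotes the sign of $\sigma$.

By (4.6), the barycentre $s_J$ of $|\sigma|\mathbf 1_J$ has distance $\gtrsim|J|$ from $\partial J$. Also $|I|\le2|J|K^{-2}+4$. For small $\varepsilon_0$ and large $K_0$, we can therefore slide $I$ across $s_J$ while staying inside $J$. A shift by one cell moves the barycentre of $\vartheta_I$ by $O(1)$. We may thus choose $I$ so that $d_J=O(1)$, with either prescribed sign.

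Finally, go through the blocks from left to right, and give $d_J$ the sign opposite to that of the sum of its predecessors. Then
$$\text{all partial sums of }\textstyle\sum_Jd_J\text{ are }O(1).\tag{4.8}$$

**Lemma 4.4.** *The mesh $Y$ is separated, has $N$ cells, and satisfies*
$$\#(Y\setminus X_N)\le\mu_0N+CNK^{-4}-c\log K\log N.$$

*Proof.* Separation follows from the construction and the boundedness of $m$. Each zone has $n_Z$ interior nodes. Including the cut points, there are therefore $M-\alpha-\beta-\frac32=N-1$ nodes in $(0,M)$.

An outer zone in $\mathcal U$ receives $\int_Z\sigma+O(1)$ new nodes, and the other outer zones receive none. An inner block receives at most $\ell_J$ new nodes if $\sigma>0$, and at most $\ell_J-1$ otherwise. Hence
$$\#(Y\setminus X_N)\le\int_{\mathcal U}\sigma+O(1)+\sum_{J\text{ inner}}(\ell_J-1).$$
Only blocks with $|J|>K^2$ contribute to the last sum, each by at most $|J|/K^2$. By (4.6), they lie within distance $O(M/K^2)$ of the intervals $\mathcal T_l$. The sum is thus $O(N/K^4)$, and (4.5) completes the proof. ∎

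### 4.3. Stability estimates

On an inner block define
$$\phi(t)=\min\Big\{1,\ A_1\frac{\ell_J+|t-s_J|}{|J|}\Big\},$$
where the constant $A_1$ is so large that $\phi=1$ on $\partial J$. Put $\phi=1$ on all other blocks, and let $E=e^u\phi^{\pm1}$.

**Lemma 4.5.** *On $[0,M]$ we have $U\rho_Y=\log E+\mathrm{const}+O(1)$.*

*Proof.* In the central and inner zones, each cell of $Y$ has mass one for the measure $\widetilde m=m\,dt+\sum\pm\vartheta_I$. On such a cell $[t_{j-1},t_j]$, the density of $\widetilde m$ is a constant multiple of $m$. Hence
$$\varepsilon_j=\tfrac12(\delta_{t_{j-1}}+\delta_{t_j})-\widetilde m|_{[t_{j-1},t_j]}$$
has mass zero and first moment $O(1/M)$. By Taylor's formula and (3.6),
$$|U\varepsilon_j(t)|\lesssim M^{-1}+(1+|t-t_j|)^{-2}.$$
The sum over $j$ is bounded. Since
$$\rho_Y=\nu\,dt+\sum_J\rho_J+\sum_j\varepsilon_j,$$
it remains, by (4.5), to prove that $\sum_JU\rho_J(t)=\pm\log\phi(t)+O(1)$.

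Let $s_J$ be the midpoint of $J$ when $J$ is not inner. If $J$ is not near the block containing $t$, then
$$U\rho_J(t)=d_J\,\partial_s\mathcal L(t,s_J)+O\big(|J|^2/\operatorname{dist}(t,J)^2\big).$$
By (3.6), the function $\partial_s\mathcal L(t,\cdot)$ is uniformly bounded and has uniformly bounded variation. Summation by parts and (4.8) show that the first terms sum to $O(1)$.

The remainders from the outer blocks have a bounded sum, since these blocks have length $\asymp1$. In an inner zone, let $J_{j_0}$ be the block closest to $t$. By (4.7), the blocks under consideration satisfy
$$\operatorname{dist}(t,J_j)\gtrsim|J_j|\min\{j,\,1+|j-j_0|\}.$$
Their remainders therefore also have a bounded sum.

At most three blocks remain. An outer one contributes $O(1)$, since $\partial_s\mathcal L$ is bounded. For $s$ in an inner zone, (3.5) gives
$$\mathcal L(t,s)=\log(1+|t-s|)-\log M+O(1).$$
The probability measures $\vartheta_I$ and $|\sigma|\mathbf 1_Jdt$ have densities $O(1/\ell_J)$ and $O(1/|J|)$, and $I$ lies within distance $O(\ell_J)$ of $s_J$. Thus a remaining inner block contributes
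$$U\rho_J(t)=\pm\log\frac{\ell_J+|t-s_J|}{|J|}+O(1).$$
This equals $\pm\log\phi(t)+O(1)$ if $t\in J$, and $O(1)$ otherwise. ∎

**Theorem 4.6.** *For $K_0\le K\le\exp(N^{1/4})$ there is a mesh $Y$ with $N$ cells such that*
$$\Lambda(Y)\le CK,\qquad\#(Y\setminus X_N)\le\mu_0N+CNK^{-4}-c\log K\log N.$$

*Proof.* By Proposition 3.3 and Lemmas 4.4 and 4.5, it suffices to verify the hypotheses of Lemma 3.4.

On an inner block, the choice of $\ell_J$ gives
$$\int_J\phi^{-2}+\sum_{t_j\in J}\phi(t_j)^{-2}\lesssim|J|+\frac{|J|^2}{\ell_J}\lesssim K^2|J|.\tag{4.9}$$
There $E^2$ is either $K\phi^2$ or its reciprocal, so (a) holds. On the other blocks, (a) follows from $K^{-1}\le E^2\le K$. This last bound and $\|T_1\|\lesssim1$ also give (b) when neither block is inner.

Suppose now that $J,J'$ are near and that one of them is inner. Then $u$ varies by $O(1)$ on $J\cup J'$. Indeed, it is constant on the inner and outer zones. On a central block adjacent to an inner zone, (4.3) and (4.6) give
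$$|u'|\lesssim\sqrt{v_1D}/M\lesssim1/v_1.$$
We may therefore replace $E$ by $\phi^{\pm1}$, with the same sign on both blocks.

The function $\phi$ is Lipschitz on $J\cup J'$ with constant $O(1/|J|)$. Hence, by (3.6),
$$\Big|\mathcal C(t,s)\Big(\frac{\phi(t)^{\pm1}}{\phi(s)^{\pm1}}-1\Big)\Big|\lesssim\frac1{|J|}\Big(\frac1{\phi(t)}+\frac1{\phi(s)}\Big).$$
By (4.9), the Hilbert–Schmidt norm of $\mathbf 1_J(T_{\phi^{\pm1}}-T_1)\mathbf 1_{J'}$ is $O(K)$. This proves (b). ∎

*Proof of Theorem 2.2.* It suffices to bound $\Lambda_N^+$ from below and $\Lambda_N$ from above.

*Part 1.* Put $j=k-\mu_0N$. The lower bound is trivial for meshes with $\Lambda(Y)>N$, and follows from (4.2) for the others. For the upper bound, apply Theorem 4.6 with
$$K=B\Big(\frac N{j+\log^2N}\Big)^{1/4},$$
where $B$ is a large constant. The number of moved nodes exceeds $\mu_0N$ by at most
$$CB^{-4}(j+\log^2N)-c\log K\log N.$$
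If $j\ge\log^2N$, this is at most $j$. If $j<\log^2N$, then $\log K\ge\frac15\log N$, and the expression is negative.

*Part 2.* By part 1 and monotonicity, $\Lambda_N^+(k)\ge N^{1/5}$. Together with (4.1), this gives the lower bound. For the upper bound, apply Theorem 4.6 with
$$\log K=B\Big(\log N+\frac{\mu_0N-k}{\log N}\Big),$$
which is at most $N^{1/4}$ for large $N$.

*Part 3.* Let $Y\supset X_N$ have at most $(\mu_0-\varepsilon)N$ new nodes. Then some component $I$ of $\{\Gamma'<1\}$ satisfies
$$n_Y(I)\le N|I|-\frac{\varepsilon N}{r+1}+1.$$
The claim follows from (3.2) and (3.3). ∎

**Corollary 4.7.** *Under the assumptions of Theorem 2.2, there is a constant $K_1$ with the following property. For each fixed $K\ge K_1$ and all $N\ge N_0(K)$, the least number of nodes of $X_N$ that must be moved to obtain $\Lambda(Y)\le K$ lies between $(\mu_0+cK^{-4})N$ and $(\mu_0+CK^{-4})N$. The same holds for inserted nodes.*

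*Proof.* Apply (4.2) to $Y\cup X_N$, and apply Theorem 4.6 with $K/C$ in place of $K$. ∎

## 5. Examples

We check Definition 2.1 for the three meshes used in the experiments of [1].

**The uniform mesh.** For $g(y)=2y-1$ we have $\Gamma'(\tau)=\frac\pi2\sin\pi\tau$. There are two simple crossings, at $x=\pm\sqrt{1-4/\pi^2}\approx\pm0.771$, and
$$\mu_0=\sqrt{1-\frac4{\pi^2}}-\frac2\pi\arccos\frac2\pi=0.2105\ldots$$
Thus, as $N\to\infty$, every way of moving 21% of the nodes leaves the problem exponentially unstable. A suitable way of moving 21.1% makes it uniformly stable. At $k=\lceil\mu_0N\rceil$, the optimal constant has order $N^{1/4}/\sqrt{\log N}$. These conclusions hold for all $\alpha,\beta>-1/2$, including unweighted histopolation.

**The quadratic mesh.** For $g(y)=2y^2-1$ we have $\Gamma(\tau)=\sin(\pi\tau/2)$. There is one simple crossing, at $\cos(\pi\tau_1/2)=2/\pi$. The threshold $\mu_0=\Gamma(\tau_1)-\tau_1$ is the same as for the uniform mesh.

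**The exponential mesh.** For $g(y)=-1+2(e^y-1)/(e-1)$ we have $\Gamma=\log(1+(e-1)w)$, where $w=\sin^2(\pi\tau/2)$. The crossings solve
$$\Big(w+\frac1{e-1}\Big)^2=\pi^2w(1-w).$$
This equation has the simple roots $w\approx0.041$ and $w\approx0.760$, which give $\mu_0\approx0.223$.

## 6. Conclusions and future work

For admissible meshes and $\alpha,\beta>-1/2$, the measure $\mu_0$ of the zero set of the singular value symbol is the critical fraction of nodes to be moved. Above it, the remaining cost arises where the node density crosses the arcsine density. A stability constant $K$ requires splitting a proportion of order $K^{-2}$ of the cells in a layer of width of order $K^{-2}$. This produces the exponent $1/4$, and the construction shows that there is no larger obstruction.

Three questions remain open.

- We have not determined the constants in Corollary 4.7, or whether they differ between moving and inserting nodes.
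- For $\mu_0N-k>N^{1/4}$, we have not proved matching upper and lower bounds.
- Tangential crossings are excluded by Definition 2.1. If the highest order of a zero of $\Gamma'-1$ is $p$, the layer argument suggests an excess fraction of order $K^{-2-2/p}$, but we have proved this only for $p=1$.
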